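\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\pr}{{\bf P}}
\newcommand{\exn}{{\bf E\,}}
\newcommand{\enu}{{\bf E}_\nu\,}
\newcommand{\var}{{\rm Var}_\nu\,}
\newcommand{\ep}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\vp}{\varphi}
\newcommand{\bal}{\boldsymbol \alpha}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theo}{Theorem}
\newtheorem{rema}{Remark}
\newtheorem{lemo}{Lemma}

\title{On the shape of the large deviation rate function for self-normalized sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We described, up to a distribution-free additive error, the functions that can appear as the rate in Q.-M.~Shao's large deviation theorem for sums self-normalized by $p$th powers, $p>1$. For any jump distribution charging $(0,\infty)$, the rate at level $z\in(0,1)$ is within $C_p\ln(e/(1-z))$ of a non-negative non-decreasing {\em concave\/} function of $z^{p/(p-1)}$. Conversely, every such function is within~2 of some rate. For $p=2$, we found a differential inequality satisfied by all rates. On compact intervals, it is the only restriction on their increments, up to an error exponentially small in the minimum slope. We also obtained a series criterion for a sequence of levels to carry dominating points of geometrically growing size. When it is met, one absolutely continuous distribution violates, at all these levels, the uniqueness condition under which K.~Borovkov (2025) derived exact asymptotics.

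\medskip
{\em AMS Mathematics Subject Classification:} 60F10, 60G50.

\medskip
{\em Key words and phrases:} self-normalized partial sums, large deviations, rate function, relative entropy, dominating point.
\end{abstract}

\section{Introduction}
\label{Sect_1}

Consider independent copies $X_1,X_2,\ldots$ of a random variable $X$ with distribution~$\mu$. Our only standing assumption is that $\pr(X>0)>0$. Fix $p>1$, put $q:=p/(p-1)$, and let
\[
S_n:=\sum_{j=1}^nX_j,\qquad T_n:=\sum_{j=1}^n|X_j|^p,\qquad
W_{n,p}:=\frac{S_n}{n^{1/q}T_n^{1/p}},
\]
with $W_{n,p}:=\infty$ when $T_n=0$. In the large deviation (LD) theory for the sums $S_n$, the rate function is always convex, and it is analytic in the Cram\'er range (see e.g.~\cite{DeZe98}). For the self-normalized sums $W_{n,p}$, one has the following result.

\begin{theo}
\label{thm_Shao}
Let $z^*:=\exn X(\exn|X|^p)^{-1/p}$ if $\exn|X|^p<\infty$, and $z^*:=0$ otherwise. For $\max\{z^*,0\}<z<1$, the sequence $n^{-1}\ln\pr(W_{n,p}\ge z)$ converges to
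\begin{align}
\label{J}
J_z:=\sup_{c\ge0}\inf_{t\ge0}\ln\exn\exp\bigl\{t\bigl(cX-z(|X|^p/p+c^q/q)\bigr)\bigr\}.
\end{align}
\end{theo}

This is due to Shao~\cite{Sh97} when $\exn X\ge0$ or $\exn|X|^p=\infty$; see~\cite{DeSh98} for vector versions. Borovkov~\cite{Bo25} dropped that restriction and identified $-J_z$ as the minimum of the bivariate rate function
\[
\La(\bal):=\sup_{\lambda_1,\lambda_2\in\R}\bigl(\lambda_1\al_1+\lambda_2\al_2-\ln\exn e^{\lambda_1X+\lambda_2|X|^p}\bigr)
\]
over the set $B_z:=\{\bal=(\al_1,\al_2):\al_2\ge0,\ \al_1\ge z\al_2^{1/p}\}$. Borrowing a term used in~\cite{Ne83} for convex sets, we call the minimizers {\em dominating points at level}~$z$. Theorem~4 in~\cite{Bo25} gives exact asymptotics of the form ${\rm const}\cdot n^{-1/2}e^{nJ_z}$ under conditions which include uniqueness of the dominating point. For $p=2$, Proposition~6.2 in~\cite{JiShZh04} asserts that uniqueness is automatic for continuous distributions.

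How much regularity can be added to these results without restricting~$\mu$? It is well known that non-linear maps can destroy the convexity of a rate function (see e.g.~\cite{To09}). We are not aware, however, of any earlier description of the functions that~\eqref{J} can produce.

We will give such a description in terms of
\[
R(s):=-J_z,\qquad s=z^q\in(0,1),
\]
where $J_z$ is defined by~\eqref{J} for all $z\in(0,1)$. For $p=2$, this parametrization was used in~\cite{JiShZh08} to study moderate deviations. Let $\mathcal G$ be the class of all non-negative non-decreasing concave functions on $(0,1)$. We show that, for every $\mu$, there is a $G\in\mathcal G$ with
\begin{align}
\label{main}
|R(s)-G(s)|\le C_p\ln\frac e{1-s},\qquad 0<s<1,
\end{align}
where $C_p$ depends on $p$ only. Conversely, every $G\in\mathcal G$ is uniformly within~2 of some~$R$ (Theorems~\ref{thm_conc} and~\ref{thm_real}).

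\begin{rema}
\rm
It follows that the finite pointwise limits of sequences $R^{(k)}/c_k$, where the $R^{(k)}$ are self-normalized rates and $c_k\to\infty$, form exactly the class~$\mathcal G$. The logarithm in~\eqref{main} cannot be removed in general. Indeed, functions from $\mathcal G$ are bounded, while $R(s)=-\frac12\ln(1-s)$ for $p=2$ and a centered normal~$X$.
\end{rema}

Behind~\eqref{main} is a bound on how convex $R$ can be (Theorem~\ref{thm_curv}). For $p=2$, it says that
\begin{align}
\label{curv_intro}
\frac1{R''(s)}+\frac s{2R'(s)}\ge s(1-s)
\end{align}
wherever both derivatives exist and are positive. This bound is almost sufficient as well. On a compact subinterval of $(0,1)$, any smooth function that obeys it and has slope at least $K$ is, up to an additive constant, within $O(e^{-K/4})$ of some~$R$ (Theorem~\ref{thm_sharp}).

Finally, given levels $1>z_1\ge z_2\ge\cdots>0$ with $\sum_jz_j^q/j<\infty$, we construct an absolutely continuous $\mu$ for which, at every $z_j$, the dominating point is not unique and $J_z$ is not differentiable. In particular, the above-mentioned proposition from~\cite{JiShZh04} does not hold as stated. Convergence of the series is necessary and sufficient for the existence of a distribution having dominating points of geometrically growing size at these levels (Theorem~\ref{thm_dom}).

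The bounds valid for all distributions are derived in Section~\ref{Sect_2}, and the matching examples are built in Section~\ref{Sect_3}. Section~\ref{Sect_4} deals with dominating points. Constants $c,C\in(0,\infty)$ depend on $p$ only and may change from line to line.

\section{Reduction to an entropy problem}
\label{Sect_2}

Introduce the concave function
\[
\xi(x):=qx-(q-1)|x|^p\le \xi(1)=1.
\]
Since $\xi(0)=0$ and $\xi(3)=3(q-1)(p-3^{p-1})<0$, one has
\begin{align}
\label{xi}
\xi(x)\le qx\ \mbox{ for all $x$},\qquad \xi(x)\le-c|x|\ \mbox{ for $x\notin(0,3)$}.
\end{align}
In particular, $\xi(x)\ge s>0$ implies that $s/q\le x\le3$. Put
\[
\La_m(s):=\sup_{t\ge0}\bigl(ts-\ln\exn e^{t\xi(X/m)}\bigr),\qquad m>0,\quad 0\le s<1.
\]
Writing the positive values of $c$ in~\eqref{J} as $zm^{p-1}$, we get
\begin{align}
\label{R}
R(s)=\min\Bigl\{R_0,\ \inf_{m>0}\La_m(s)\Bigr\},\qquad R_0:=-\ln\pr(X=0).
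\end{align}
We say that $m$ is {\em optimal for}~$s$ if $\La_m(s)=R(s)$.

For $\bal\in(0,\infty)^2$, set $\sigma_m(\bal):=q\al_1/m-(q-1)\al_2/m^p$ and
\[
\sigma(\bal):=\max_{m>0}\sigma_m(\bal)=\al_1^q\al_2^{1-q}.
\]
Such a point belongs to $B_z$ iff $\sigma(\bal)\ge z^q$. The {\em size\/} of a point $\bal\in B_z$ is $r(\bal):=\al_2^{1/p}$.

For a distribution $\nu$, let $D(\nu):=\int\ln(d\nu/d\mu)\,d\nu$ be its entropy relative to $\mu$ (infinite unless $\nu\ll\mu$). We write ${\bf E}_\nu$ for expectation when $X$ has distribution $\nu$, and $\bal_\nu:=(\enu X,\enu|X|^p)$. The next lemma collects some standard facts; for~(ii) see~\cite{Cs75}, and for~(iii) cf.~Section~2 in~\cite{Bo25}.

\begin{lemo}
\label{lem_basic}
Let $s=z^q\in(0,1)$.

{\rm(i)} The function $R$ is finite, non-decreasing and lower semi-continuous on $(0,1)$, and the infimum in~\eqref{R} is attained.

{\rm(ii)} One has $\La_m(s)=\inf\{D(\nu):\enu\xi(X/m)\ge s\}$, the infimum being attained when finite.

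{\rm(iii)} For each $m$ optimal for $s$, there is a dominating point $\bal$ at level $z$ with
\begin{align}
\label{size}
s/q\le r(\bal)/m\le3.
\end{align}
Conversely, for each dominating point of positive size, there is an optimal $m$ satisfying~\eqref{size}.
\end{lemo}

\noindent
{\em Proof.} We begin with~(ii). By Jensen's inequality,
\begin{align}
\label{Gibbs}
\enu f(X)-\ln\exn e^{f(X)}\le D(\nu)
\end{align}
for $\nu$-integrable $f$, so $\La_m(s)$ does not exceed the infimum. If the supremum defining $\La_m(s)$ is attained at some $t\ge0$, then $\nu(dx)\propto e^{t\xi(x/m)}\mu(dx)$ satisfies the constraint and gives equality. If it is finite but not attained, then $s$ is the essential supremum of $\xi(X/m)$ and is an atom of its distribution. In that case we take $\mu$ conditioned on $\{\xi(X/m)=s\}$.

(i) If $m>0$ is in the support of $\mu$, then $\pr(\xi(X/m)>s)>0$, so that $R(s)<\infty$. Monotonicity is clear. Being a supremum of continuous functions, $\La_m(s)$ is lower semi-continuous in $(m,s)$. For each $t$, one has $\limsup\exn e^{t\xi(X/m)}\le1$ as $m\to0$ or $m\to\infty$. Hence $\La_m(s)\to\infty$ in both cases, uniformly in $s$ bounded away from zero. The remaining claims follow by compactness.

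(iii) By the definition of $\La$, one has $\La(\bal)\ge\La_m(s)$ if $\sigma_m(\bal)\ge s$, and $\La(\bal)\ge R_0$ if $\al_2=0$. On the other hand, $\La(\bal_\nu)\le D(\nu)$ by~\eqref{Gibbs}, and this applies to the unit mass at zero as well. Thus $\min_{B_z}\La=R(s)$.

If $m$ is optimal and $\nu$ is the minimizer from~(ii), then $\bal=\bal_\nu$ is dominating. If $\bal$ is dominating and $\al_2>0$, then the $m$ maximizing $\sigma_m(\bal)$ is optimal. In both cases $\al_1\le r(\bal)$, because $\La$ is infinite outside the closed convex hull of the curve $(x,|x|^p)$. Therefore $s\le\sigma_m(\bal)\le\xi(r(\bal)/m)$, which gives~\eqref{size}. \hfill$\Box$

\medskip

Now we will bound the curvature of $R$. As $R$ need not be smooth, we use test functions. A $C^2$ function $\vp$ {\em touches $R$ from below\/} at $s$ if $R-\vp$ has a local minimum at~$s$. Assume that this is the case, that $\vp(s)=R(s)$, and that $\vp'(s)>0$, $\vp''(s)>0$.

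Then $R$ is not constant on any right neighborhood of $s$, so that $R(s)<R_0$. By Lemma~\ref{lem_basic}, there is a $\nu$ with $D(\nu)=R(s)$ and $\sigma(\bal_\nu)\ge s$. For the same reason, the last inequality must be an equality. Since rescaling $X$ does not change $R$, we can assume that
\begin{align}
\label{norm}
\enu X=\enu|X|^p=s.
\end{align}
Put $\eta(x):=\xi(x)-x=(q-1)(x-|x|^p)$. Omitting the argument $X$, we have $\enu\xi=s$ and $\enu\eta=0$.

Take a bounded $g$ with $\enu g=0$, and let $d\nu_\ep:=(1+\ep g)\,d\nu$. For small $|\ep|$,
\[
D(\nu_\ep)\ge R(\sigma(\bal_{\nu_\ep}))\ge\vp(\sigma(\bal_{\nu_\ep})),
\]
with equalities at $\ep=0$. The second derivative of $D(\nu_\ep)$ at zero is $\enu g^2$, while~\eqref{norm} yields
\[
\sigma(\bal_{\nu_\ep})=s+\ep\,\enu g\xi+\frac{\ep^2p}{2s}(\enu g\eta)^2+O(\ep^3).
\]
Comparing second derivatives, we obtain
\[
\vp''(s)(\enu g\xi)^2+\frac{p\vp'(s)}s(\enu g\eta)^2\le\enu g^2.
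\]
Apply the Cauchy--Schwarz inequality in $\R^2$ and take the supremum over $g$ with $\enu g^2\le1$. This shows that, for all real $c_1,c_2$,
\begin{align}
\label{var}
\var(c_1\xi+c_2\eta)\le\frac{c_1^2}{\vp''(s)}+\frac{c_2^2\,s}{p\vp'(s)}.
\end{align}

{\bf Case 1:} $p=2$. Take $c_1=1$, $c_2=-1$. By~\eqref{norm}, the left-hand side of~\eqref{var} is then $\var X=s(1-s)$, whatever $\mu$ is.

{\bf Case 2:} general $p$. Set $u:=s/((1-s)\vp'(s))$. Since $\xi(x)-p\eta(x)=|x|^p$, we have $(\xi-p\eta/2)^2\ge|X|^p\xi$. So~\eqref{var} gives
\begin{align}
\label{gen_p}
s(1-s)-\enu|X|^p(1-\xi)\le\frac1{\vp''(s)}+C(1-s)u,\qquad \enu\eta^2\le(1-s)u.
\end{align}
For $|x|\ge1/2$, one has $|x|^p(1-\xi(x))\le C\eta(x)^2$. Indeed, the only zero of $\eta$ in that region is $x=1$, where both sides have a double zero, and both sides grow like $|x|^{2p}$. For $|x|<1/2$, one has $|\eta(x)|\ge c|x|$ and $c\le1-\xi(x)\le C$, so the same inequality holds there if $p\ge2$. If $p<2$, then H\"older's inequality and the bound $\nu((-\frac12,\frac12))\le C\enu(1-\xi)=C(1-s)$ show that
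\[
\enu(|X|^p;|X|<1/2)\le C(\enu\eta^2)^{p/2}(1-s)^{1-p/2}\le C(1-s)u^{p/2}.
\]
Substituting these estimates into~\eqref{gen_p}, we arrive at the following result.

\begin{theo}
\label{thm_curv}
Let $\vp$ touch $R$ from below at $s\in(0,1)$, with $\vp'(s)>0$ and $\vp''(s)>0$. If $p=2$, then
\begin{align}
\label{curv}
\frac1{\vp''(s)}+\frac s{2\vp'(s)}\ge s(1-s).
\end{align}
For any $p>1$, with $\gamma:=\min\{1,p/2\}$ and $u:=s/((1-s)\vp'(s))$, one has
\[
\frac1{\vp''(s)}\ge(1-s)\bigl(s-C(u+u^\gamma)\bigr).
\]
\end{theo}

Taking quadratic test functions gives~\eqref{curv_intro}.

Next we will integrate this bound. Let $\kappa:=1/\gamma-1\in[0,1)$. One has $C(u+u^\gamma)\le s/2$ as soon as $u\le cs^{1/\gamma}$. Hence there is a constant $k=k(p)$ such that, for any $\vp$ touching $R$ from below at~$s$,
\begin{align}
\label{thresh}
\vp'(s)\ge k\Bigl(s^{-\kappa}+\frac1{1-s}\Bigr)\quad\Longrightarrow\quad\vp''(s)\le\frac2{s(1-s)}.
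\end{align}
Put
\[
h(s):=-s\ln s-(1-s)\ln(1-s),\qquad w(s):=-2h(s)-2k\ln(1-s),
\]
and $Q:=R-w$. Take $0<s_0<s_2<1$, let $\ell$ be the affine function that agrees with $Q$ at these two points, and set $\vp:=\ell+w$. The lower semi-continuous function $Q-\ell=R-\vp$ attains its minimum over $[s_0,s_2]$ at some point~$s_1$.

Suppose that the minimum is negative. Then $\vp$ touches $R$ from below at~$s_1$. As $\vp''>2/(s(1-s))$, the premise of~\eqref{thresh} fails at that point. Since $-h'$ is increasing, for $s\le s_1$ we get
\[
\vp'(s)\le\vp'(s_1)+\frac{2k}{1-s}-\frac{2k}{1-s_1}
<ks^{-\kappa}+k\Bigl(\frac2{1-s}-\frac1{1-s_1}\Bigr).
\]
The last bracket is at most $1/(1-s_1)$, and it is positive only on an interval of length at most $1-s_1$. Using $R(s_1)\ge R(s_0)=\vp(s_0)$, we conclude that
\[
\vp(s_1)-R(s_1)\le\vp(s_1)-\vp(s_0)\le\frac k{1-\kappa}+k.
\]

So no chord of $Q$ exceeds $Q$ by more than $C$. That is, the least concave majorant $G_0$ of $Q$ satisfies $Q\le G_0\le Q+C$. The function $G(s):=\sup_{0<v\le s}G_0(v)$ is concave and non-decreasing, and $G\ge Q(0+)\ge0$. Since $R$ is non-decreasing,
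\[
R(s)+2k\ln(1-s)\le G(s)\le R(s)+2\ln2+C.
\]
We have proved the following.

\begin{theo}
\label{thm_conc}
For every $p>1$ there is a $C_p<\infty$ such that, for any distribution with $\pr(X>0)>0$, relation~\eqref{main} holds for some $G\in\mathcal G$.
\end{theo}

\section{Distributions with a prescribed rate}
\label{Sect_3}

Our examples consist of blocks placed at widely separated scales, a device that goes back to Doeblin's universal laws~\cite{Do40}. Seen from a given block, all smaller scales look like an atom at zero, and all larger ones are suppressed by the factor $e^{t\xi}$.

Let $a_j,b_j>0$ be finite or infinite sequences such that
\begin{align}
\label{adm}
a_j+b_j\le a_{j+1}\quad\mbox{for all $j$}.
\end{align}
If there are $N<\infty$ terms, we put $a_{N+1}:=1$, $b_{N+1}:=0$; otherwise we require that $a_j\to1$. Set $d_j:=a_j-a_{j-1}-b_{j-1}\ge0$, where $a_0=b_0=0$. Given numbers $L_j\ge2$, put $M_1:=L_1$ and $M_{j+1}:=2M_jL_jL_{j+1}$. Let
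\[
X=\left\{\begin{array}{ll}
M_jY_j&\mbox{with probability $b_j$},\\
-M_jV/L_j&\mbox{with probability $d_j$},
\end{array}\right.\qquad j\ge1.
\]
Here $V$ is uniform on $[\frac12,1]$, and all the $Y_j$ are of one of the following types:

\smallskip
(A) $Y_j=1$;

(B) $Y_j$ is uniform on $[1,1+1/L_j]$;

(C) $p=2$, and $Y_j$ has density $1/(x\ln3)$ on $[\frac12,\frac32]$.
\smallskip

\noindent
For types (B) and (C), the distribution of $X$ is absolutely continuous.

Let $R_j(s)$ be the infimum of $\La_m(s)$ over $m\in[M_j/6,M_{j+1}/6]$, or over $m\ge M_N/6$ if $j=N$. For $m<M_1/6$ we have $\xi(X/m)\le0$ by~\eqref{xi}. Also, $R_0=\infty$. Therefore
\[
R(s)=\inf_jR_j(s),\qquad 0<s<1.
\]

Put $\Psi(t):=e^t$ for types (A) and (B), and $\Psi(t):=\exn e^{t\xi(Y_1)}$ for type~(C). The rate of an isolated block is
\[
\rho_{a,b}(s):=\sup_{t\ge0}\bigl(ts-\ln(a+b\Psi(t))\bigr),\qquad0\le s<1.
\]
This is a continuous non-decreasing function. It equals $-\ln(a+b)$ for $s\le\pi_{a,b}:=b\Psi'(0)/(a+b)$. For $s>\pi_{a,b}$, the supremum is attained at the single point $t=\rho'_{a,b}(s)>0$. Clearly,
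\begin{align}
\label{hom}
\mbox{$\rho_{a,b}$ decreases in $a$ and in $b$,}\qquad\rho_{\theta a,\theta b}=\rho_{a,b}-\ln\theta.
\end{align}
For types (A) and (B),
\begin{align}
\label{bern}
\rho_{a,b}(s)=-(1-s)\ln a-s\ln b-h(s),\qquad s\ge\pi_{a,b}=\frac b{a+b}.
\end{align}

\begin{lemo}
\label{lem_block}
Let $L_j\to\infty$, with $(a_j,b_j)$ confined to a compact set $\mathcal K\subset(0,\infty)^2$. The following holds uniformly in that pair and in all the other parameters of the construction.

{\rm(i)} $R_j-\rho_{a_j,b_j}\to0$ uniformly on $[0,\bar s]$ for each $\bar s<1$. For type {\rm(A)}, the convergence is uniform on $[0,1)$.

{\rm(ii)} For type {\rm(B)}, fix $s\in(\max_{\mathcal K}\pi_{a,b},1)$ and let $m$ attain the infimum defining $R_j(s)$. Then $\La_m$ is eventually differentiable at $s$, and $\La_m'(s)-\rho'_{a_j,b_j}(s)\to0$.
\end{lemo}

\noindent
{\em Proof.} By~\eqref{hom}, it suffices to consider a sequence of constructions along which $L:=L_j\to\infty$ and $(a_j,b_j)\to(a,b)$. Write $\rho:=\rho_{a,b}$, and divide $X$ and $m$ by~$M_j$. Now $X$ has mass $a_j$ on $[-1/L,1/L]$, mass $b_j$ distributed as $Y_j$, and its remaining mass on $\{|x|\ge L\}$. The range of $m$ contains~1 and lies in $[1/6,\infty)$. For $m$ in that range, $X/m\notin(0,3)$ when $|X|\ge L$. So, by~\eqref{xi},
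\begin{align}
\label{two}
\xi(X/m)\le2q/m\ \mbox{ if $|X|<L$},\qquad\xi(X/m)\le-cL/m\ \mbox{ if $|X|\ge L$}.
\end{align}
If $m\to m_0\in(0,\infty)$ then, for each $t>0$,
\begin{align}
\label{conv}
\exn e^{t\xi(X/m)}\to a+b\,\exn e^{t\xi(Y/m_0)}\le a+b\Psi(t),
\end{align}
where $Y=1$ for types (A), (B), and $Y=Y_1$ for type~(C). In the former cases, the inequality holds as $\xi\le1$. In the latter, the derivative of $\int_{1/(2m)}^{3/(2m)}e^{t\xi(x)}x^{-1}dx$ in $m$ has the sign of $\xi(\frac1{2m})-\xi(\frac3{2m})=2(1-m)/m^2$, so the maximum is at $m=1$.

For $s>0$, it follows from~\eqref{two} that $\La_m(s)=\infty$ when $m>2q/s$. Hence~\eqref{conv} and compactness give $\liminf R_j(s)\ge\rho(s)$. For $s=0$, the same bound follows from~\eqref{two} by choosing $t=m/\sqrt L$.

For the opposite bound, take $m=1$ and $s>\pi_{a,b}$. The concave functions $ts-\ln\exn e^{t\xi(X)}$ converge on $(0,\infty)$ to a strictly concave function with an interior maximum. So their maxima converge, and $\limsup R_j(s)\le\rho(s)$. Monotonicity extends this to $s\le\pi_{a,b}$.

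Pointwise convergence of monotone functions to a continuous one is uniform on compact intervals. For type~(A) we also have $R_j\le-\ln b_j$ and $\rho(1-)=-\ln b$, which takes care of the endpoint. This proves~(i).

In~(ii), let $m_0$ be a limit point of the minimizers. If $m_0\ne1$, then the inequality in~\eqref{conv} is strict at $t=\rho'(s)>0$, contradicting~(i). Thus $m\to1$. By concavity, the maximizer of $ts-\ln\exn e^{t\xi(X/m)}$ tends to $\rho'(s)$. That maximizer is unique and equals $\La_m'(s)$. \hfill$\Box$

\medskip

We can now establish the converse to Theorem~\ref{thm_conc}.

\begin{theo}
\label{thm_real}
For any $p>1$ and $G\in\mathcal G$, there exists a bounded $X$ such that $|R(s)-G(s)|\le2$ for all $s\in(0,1)$.
\end{theo}

\noindent
{\em Proof.} The function $G$ is the minimum of its supporting lines $x(1-s)+ys$, and these satisfy $0\le x\le y$ and $x\le G(1-)<\infty$. Split the lines into finitely many non-empty groups according to the value $i=\lfloor x\rfloor$. Let $y_i\ge i$ be the infimum of $y$ in group~$i$, and put $\ell_i(s):=i(1-s)+y_is$. Then $G-1\le\min_i\ell_i\le G$.

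Use blocks of type~(A) with $(a,b)=(e^{-i-1},e^{-y_i-1})$, listed in decreasing order of~$i$. Since $b\le a$, condition~\eqref{adm} is met. Comparing $a+be^t$ with $\max\{a,be^t\}$ gives $\ell_i+1-\ln2\le\rho_{a,b}\le\ell_i+1$. So the minimum of the block rates is within~1 of $G$, and it remains to apply Lemma~\ref{lem_block}(i). \hfill$\Box$

\medskip

Blocks of type~(C) nearly turn~\eqref{curv} into an equality, and this leads to a much more accurate result.

\begin{theo}
\label{thm_sharp}
Let $p=2$, $\de\in(0,1/2)$ and $\Delta:=[\de,1-\de]$. There exist $K_\de,C_\de<\infty$ with the following property. If $K\ge K_\de$ and $F\in C^2(\Delta)$ satisfies
\begin{align}
\label{F}
F'(s)\ge K,\qquad F''(s)\Bigl(s(1-s)-\frac s{2F'(s)}\Bigr)\le1,\qquad s\in\Delta,
\end{align}
then there are a bounded $X$ with a density and a constant $c_0$ such that
\[
\sup_{s\in\Delta}|R(s)-F(s)-c_0|\le C_\de e^{-K/4}.
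\]
\end{theo}

\noindent
{\em Proof.} First we derive an equation for $\rho=\rho_{a,b}$ of type~(C). Let $s>\pi_{a,b}$ and $t=\rho'(s)$. Let $\nu$ be the distribution obtained by multiplying by $e^{t\xi}$, and then normalizing, the measure that has mass $a$ at zero and mass $b$ distributed as~$Y_1$. Then $\enu\xi=s$ and $\var\xi=1/\rho''(s)$.

Here $\xi(x)=x(2-x)$. In the variable $y=x-1$, the measure $x\nu(dx)$ is proportional to $e^{-ty^2}dy$ on $[-\frac12,\frac12]$. One has $\xi/x=1-y$ and $\xi^2/x=1-y-y^2+y^3$. By symmetry, that measure has total mass $s$, and $\enu\xi^2=s(1-v(t))$, where
\[
v(t):=\frac{\int_{-1/2}^{1/2}y^2e^{-ty^2}dy}{\int_{-1/2}^{1/2}e^{-ty^2}dy}
=\frac1{2t}-\frac{e^{-t/4}}{2t\int_{-1/2}^{1/2}e^{-ty^2}dy}=\frac1{2t}+O(e^{-t/4})
\]
as $t\to\infty$. Therefore
\begin{align}
\label{ode}
\rho''(s)=f(s,\rho'(s)),\qquad f(s,t):=\frac1{s(1-s-v(t))}.
\end{align}

From now on, $K$ is assumed to be large enough, depending on $\de$ only. Let $f_0$ be the function obtained from $f$ by replacing $v(t)$ with $1/(2t)$. For $s\in\Delta$ and $t\ge K-1$, it decreases in $t$, and $f_0-f<\ep:=C_\de e^{-K/4}/3$ for a suitable~$C_\de$. We can assume that $\ep<\de$. By~\eqref{F}, the function $\widetilde F(s):=F(s)-\ep s^2/2$ satisfies
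\begin{align}
\label{sub}
\widetilde F''\le f_0(s,F')-\ep\le f_0(s,\widetilde F')-\ep<f(s,\widetilde F').
\end{align}

For $\tau\in\Delta$, choose $(a_\tau,b_\tau)$ so that $\rho_\tau:=\rho_{a_\tau,b_\tau}$ has the same value and slope at $\tau$ as~$\widetilde F$. With $t=\widetilde F'(\tau)$, the slopes agree when
\[
\frac{a_\tau}{b_\tau}=\frac{\Psi'(t)}\tau-\Psi(t).
\]
Since $\Psi'/\Psi\to1$ at infinity and $\Psi(t)\ge e^{3t/4}$, the right-hand side is at least $\frac\de2e^{3t/4}\ge1/\ep$. The values are then matched using~\eqref{hom}.

As $\pi_{a_\tau,b_\tau}\le\ep<\de$, equation~\eqref{ode} holds for $\rho_\tau$ on the whole of~$\Delta$. By~\eqref{sub}, the function $(\rho_\tau-\widetilde F)'$ has a positive derivative at each of its zeros. So $\tau$ is its only zero, and $\rho_\tau\ge\widetilde F$. We conclude that $\widetilde F=\min_\tau\rho_\tau$ on~$\Delta$.

The function $\tau\mapsto a_\tau$ is positive and continuous. Adding a constant to $F$, we can assume that $a_\tau\le1/5$. Split $\Delta$ into finitely many non-empty groups by rounding $a_\tau$ up to an integer power $a$ of $1+\ep$, and let $b\le\ep a$ be the supremum of $b_\tau$ in the group. Listed in increasing order of $a$, these pairs satisfy~\eqref{adm}. By~\eqref{hom}, one has $\rho_{a,b}\le\rho_\tau$ for all $\tau$ in the group, and $\rho_{a,b}\ge\rho_\tau-\ep$ for those with $(1+\ep)b_\tau\ge b$. So the minimum of the block rates is within $\ep$ of $\widetilde F$. By Lemma~\ref{lem_block}(i), for large $L_j$ we get $|R-F|\le3\ep$ on~$\Delta$. \hfill$\Box$

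\begin{rema}
\rm
The coefficient $1/2$ in~\eqref{curv} cannot be decreased. Indeed, let $F$ give equality in the second relation in~\eqref{F}, with $F'(\de)=K$, and take $R$ from Theorem~\ref{thm_sharp}. For large $K$, the function $\vp(s)=F(s)-K^{-2}(s-\frac12)^2$ touches $R$ from below inside~$\Delta$. At that point $\vp'=K+O(1)$, while the two sides of~\eqref{curv} differ by $O(K^{-2})$.
\end{rema}

\begin{rema}
\rm
One can have $\exn X=0$ in Theorem~\ref{thm_sharp}, and also in Theorem~\ref{thm_real} when $G(0+)=0$. In both constructions $d_{N+1}>0$, so the mean is negative for large~$L_N$. It is brought to zero by moving a mass $O(1/L_{N+1})$ from $d_{N+1}$ to an extra block at~$M_{N+1}$. As $L_{N+1}\to\infty$, the rate of that block tends to infinity at each $s>0$, while Lemma~\ref{lem_block} still applies to the other blocks. Near $s=0$, one uses the monotonicity of $R\ge0$.
\end{rema}

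\section{On non-uniqueness of dominating points}
\label{Sect_4}

Where two blocks have the same minimum rate, there are two dominating points. The next theorem determines how often the dominating point can pass to a new scale.

\begin{theo}
\label{thm_dom}
Let $p>1$ and $1>z_1\ge z_2\ge\cdots>0$. The following are equivalent$:$

\smallskip
{\rm(i)} $\displaystyle\sum_{j=1}^\infty z_j^q/j<\infty;$

{\rm(ii)} for some distribution with $\pr(X>0)>0$, there are dominating points $\bal^{(j)}$ at the levels $z_j$ such that $r(\bal^{(j+1)})\ge2r(\bal^{(j)})>0$ for all~$j$.
\smallskip

\noindent
If\/ {\rm(i)} holds, the distribution in {\rm(ii)} can be chosen absolutely continuous, with $\exn|X|^p=\infty$ and the following property. At every level occurring $k\ge1$ times in the sequence, there are at least $k+1$ dominating points, and $J_z$ is not differentiable.
\end{theo}

\noindent
{\em Proof.} Put $s_j:=z_j^q$ and $N(s):=\#\{j:s_j\ge s\}$. Since $\sum_js_j/j=\int_0^1\sum_{j\le N(s)}j^{-1}\,ds$, condition~(i) is equivalent to
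\begin{align}
\label{int}
\int_0^1\ln(1+N(s))\,ds<\infty.
\end{align}

{\bf (ii) implies (i).} We will show that each dominating point requires a certain amount of mass near its own scale. Let $\bal$ be a dominating point of size $r>0$ at level $s^{1/q}$. Take $m$ from Lemma~\ref{lem_basic}(iii) and the corresponding minimizer $\nu$ from Lemma~\ref{lem_basic}(ii). By~\eqref{xi} and~\eqref{size},
\begin{align}
\label{E}
E:=\{x:\xi(x/m)\ge s/2\}\subset[sr/(6q),\,3qr/s].
\end{align}
As $\xi\le1$, we have $\nu(E)\ge\theta:=s/2$. So $\nu=(1-\theta)\nu'+\theta\nu''$, where $\nu'':=\nu(\,\cdot\,|E)$ and $\nu'$ is a distribution with
\[
{\bf E}_{\nu'}\,\xi(X/m)\ge\frac{s-\theta}{1-\theta}\ge\frac s2.
\]
Using $\nu\ge(1-\theta)\nu'$ and $\nu\ge\theta\nu''$ under the logarithm in $D(\nu)$, we obtain
\begin{align*}
R(s)=D(\nu)&\ge(1-\theta)D(\nu')+\theta D(\nu'')-h(\theta)\\
&\ge(1-\theta)R(s/2)-\theta\ln\mu(E)-\theta\ln(e/\theta).
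\end{align*}
That is,
\begin{align}
\label{mass}
-\ln\mu(E)\le\frac2s\bigl(R(s)-R(s/2)\bigr)+R(s/2)+\ln\frac{2e}s.
\end{align}

Let $t_i:=2^{-i}s_1$, and let $n_i$ be the number of $j$ with $s_j\in(t_{i+1},t_i]$, $i\ge0$. The sizes of the points $\bal^{(j)}$ grow geometrically. Hence, by~\eqref{E}, each real number belongs to only $O(i+1)$ of the corresponding $n_i$ sets $E$, so that their masses add up to $O(i+1)$. Now~\eqref{mass} yields
\[
\ln(1+n_i)\le\frac4{t_i}\bigl(R(t_i)-R(t_{i+2})\bigr)+O(i+1).
\]
Since $\ln(1+N(s))\le\sum_{i:\,t_i\ge s}\ln(1+n_i)$, the integral in~\eqref{int} is at most
\[
\sum_{i\ge0}t_i\ln(1+n_i)\le8R(s_1)+\sum_{i\ge0}t_i\,O(i+1)<\infty.
\]

{\bf (i) implies (ii) and the last claim.} Insert the numbers $2^{-i}s_1$, $i\ge1$, into the sequence $\{s_j\}$ and renumber it. This preserves~\eqref{int}, and it suffices to treat the enlarged sequence. We can therefore assume that $s_j\le2s_{j+1}$. Note that $s_j\to0$, and put $s_0:=s_1$.

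First we choose the isolated blocks. Let
\[
\beta_j:=\ln\frac{(j+1)^2}{s_j},\qquad
\ell_j(s):=\beta_js+\sum_{i\ge j}s_i(\beta_{i+1}-\beta_i),\qquad j\ge1.
\]
The series converges, as its $i$th term is at most $2s_i/i+2(s_i-s_{i+1})$. The slopes $\beta_j$ increase strictly, and
\[
\ell_{j+1}(s)-\ell_j(s)=(\beta_{j+1}-\beta_j)(s-s_j).
\]
So, on $(0,s_1]$, the function $R^*:=\min_j\ell_j-h$ coincides with $\ell_j-h$ exactly on $[s_j,s_{j-1}]$. It is strictly increasing, since $\beta_j-h'(s)>0$ for $s\ge s_j$.

Set $a_j^*:=e^{-\ell_j(0)}$ and $b_j^*:=e^{-\ell_j(1)}$. Then $a_j^*\to1$, and~\eqref{adm} holds strictly:
\[
\ln\Bigl(1+\frac{b_j^*}{a_j^*}\Bigr)\le\frac{s_j}{(j+1)^2}<\frac{2s_j}{j+2}\le s_j(\beta_{j+1}-\beta_j)=\ln\frac{a_{j+1}^*}{a_j^*}.
\]
Let $\rho_j^*$ and $\pi_j^*<s_j$ be the quantities $\rho_{a,b}$ and $\pi_{a,b}$ of type~(B) for this pair. By~\eqref{bern}, $\rho_j^*=R^*$ at $s_j$ and $s_{j-1}$. Moreover,
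\begin{align}
\label{gap}
g_j:=\inf\bigl\{\rho_j^*(s_i)-R^*(s_i):s_i\notin\{s_j,s_{j-1}\}\bigr\}>0.
\end{align}
Indeed, only finitely many of these $s_i$ are greater than or equal to $\pi_j^*$, and $\rho_j^*=\ell_j-h>R^*$ at each of them. For the others, $\rho_j^*(s_i)=\rho_j^*(\pi_j^*)>R^*(\pi_j^*)\ge R^*(s_i)$.

Next we adjust the weights so that the ties become exact for the actual distribution. Let $\mathcal E$ be the set of all sequences ${\boldsymbol e}=(e_j)$ of affine functions with $|e_j|\le\ep_j$ on $[0,1]$. This set is convex and compact in the product topology. To ${\boldsymbol e}\in\mathcal E$ we assign blocks of type~(B) with
\[
a_j:=a_j^*\exp\{-e_j(0)\},\qquad b_j:=b_j^*\exp\{-e_j(1)\}.
\]
Choose positive $\ep_j\to0$ so small that:
\begin{itemize}
\item $2\ep_j<g_j$, and the intervals $[\beta_j-3\ep_j,\beta_j+3\ep_j]$ are disjoint;
\item $\pi_{a_j,b_j}<s_j$ for all ${\boldsymbol e}\in\mathcal E$;
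\item for all ${\boldsymbol e}\in\mathcal E$, the ratios of $b_j$ and $d_j$ to their positive values at ${\boldsymbol e}=0$ differ from~1 by at most $2^{-j}$.
\end{itemize}
The last requirement ensures that~\eqref{adm} holds. For fixed $L_1,L_2,\ldots$, it also shows that convergence in $\mathcal E$ implies uniform convergence to~1 of the ratio of the respective densities of~$X$. Hence each $R_j(s)$ is continuous in~${\boldsymbol e}$.

Let $\widehat e_j$ be the affine function that agrees with $\rho_{a_j,b_j}-R_j$ at $s_j$ and $s_{j-1}$; it is taken constant if these points coincide. By Lemma~\ref{lem_block}, we can fix each $L_j\ge6q/s_j$ so large that, for all ${\boldsymbol e}\in\mathcal E$:
\begin{itemize}
\item $|R_j-\rho_{a_j,b_j}|\le\ep_j$ on $[0,s_1]$, and $|\widehat e_j|\le\ep_j$ on $[0,1]$;
\item the two derivatives in Lemma~\ref{lem_block}(ii) exist and differ by at most $\ep_j$ for $s\in\{s_j,s_{j-1}\}$;
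\item $b_jL_j^p\ge1$, so that $\exn|X|^p=\infty$.
\end{itemize}
The map ${\boldsymbol e}\mapsto(\widehat e_j)$ takes $\mathcal E$ continuously into itself. By the Schauder--Tychonoff theorem, a continuous self-map of a non-empty compact convex subset of a locally convex space has a fixed point. Let $X$ correspond to such a point. By~\eqref{bern},
\[
R_j(s)=\rho_{a_j,b_j}(s)-e_j(s)=\ell_j(s)-h(s)=R^*(s),\qquad s\in\{s_j,s_{j-1}\}.
\]
At all the other $s_i$, relations~\eqref{hom} and~\eqref{gap} give $R_j\ge\rho_j^*-2\ep_j>R^*$. Thus $R(s_i)=R^*(s_i)$ for every~$i$. If $s$ occurs $k$ times in the sequence, then $R(s)$ is attained by the $k+1$ blocks $j$ for which $s\in\{s_j,s_{j-1}\}$.

Each such block supplies an optimal $m$, and $m\in[M_j/6,2qM_j/s]$ by~\eqref{two}. Lemma~\ref{lem_basic}(iii) then gives a dominating point whose size lies in
\[
[sM_j/(6q),\,6qM_j/s]\subset[M_j/L_j,\,M_jL_j].
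\]
As $M_{j+1}/L_{j+1}=2M_jL_j$, these $k+1$ points are distinct. Taking the point supplied by block $j$ for $s=s_j$, we obtain~(ii).

Finally, for each of these $m$ one has $R\le\La_m$, with equality at $s$, and $|\La_m'(s)+h'(s)-\beta_j|\le3\ep_j$. So $R$ is touched from above at $s$ by differentiable functions with different slopes, and it cannot be differentiable there. Theorem~\ref{thm_dom} is proved. \hfill$\Box$

\begin{rema}
\rm
In the above example, $R(s_j)>0=\inf\La$, because $R^*$ is strictly increasing. By the convexity of $\La$, the dominating points we found therefore lie on the curve $\al_1=z_j\al_2^{1/p}$. For $p=2$, the minimum of $\La$ along that curve is the one claimed to be attained at a single point in Proposition~6.2 of~\cite{JiShZh04}. The uniqueness condition in Theorem~4 of~\cite{Bo25} is thus a genuine restriction for every $p>1$, even for distributions with a density. It can fail simultaneously at all the levels $z_j=(\ln(j+2))^{-\beta}$, $j\ge1$, for any $\beta>1/q$.
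\end{rema}

\begin{rema}
\rm
The necessity of the series condition concerns dominating points of geometrically growing size only. It does not bound the number of levels at which points of comparable size can tie, or at which the same two scales can exchange roles. In particular, we have not determined whether uniqueness can fail on a whole interval of levels.
\end{rema}

\begin{thebibliography}{99}

\bibitem{Bo25}
Borovkov, K. On large deviation probabilities for self-normalized sums of random variables. arXiv:2501.12480 (2025).

\bibitem{Cs75}
Csisz\'ar, I. $I$-divergence geometry of probability distributions and minimization problems. {\em Ann.\ Probab.}, {\bf 3} (1975), 146--158.

\bibitem{DeSh98}
Dembo, A., Shao, Q.-M. Self-normalized large deviations in vector spaces. In: {\em High Dimensional Probability}. Basel: Birkh\"auser (1998), 27--32.

\bibitem{DeZe98}
Dembo, A., Zeitouni, O. {\em Large Deviations Techniques and Applications. 2nd edn}. New York: Springer (1998).

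\bibitem{Do40}
Doeblin, W. Sur l'ensemble de puissances d'une loi de probabilit\'e. {\em Studia Math.}, {\bf 9} (1940), 71--96.

\bibitem{JiShZh04}
Jing, B.-Y., Shao, Q.-M., Zhou, W. Saddlepoint approximation for Student's $t$-statistic with no moment conditions. {\em Ann.\ Statist.}, {\bf 32} (2004), 2679--2711.

\bibitem{JiShZh08}
Jing, B.-Y., Shao, Q.-M., Zhou, W. Towards a universal self-normalized moderate deviation. {\em Trans.\ Amer.\ Math.\ Soc.}, {\bf 360} (2008), 4263--4285.

\bibitem{Ne83}
Ney, P. Dominating points and the asymptotics of large deviations for random walk on $\R^d$. {\em Ann.\ Probab.}, {\bf 11} (1983), 158--167.

\bibitem{Sh97}
Shao, Q.-M. Self-normalized large deviations. {\em Ann.\ Probab.}, {\bf 25} (1997), 285--328.

\bibitem{To09}
Touchette, H. The large deviation approach to statistical mechanics. {\em Phys.\ Rep.}, {\bf 478} (2009), 1--69.

\end{thebibliography}
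\end{document}
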